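# Fuzzy Extractors for Edit Distance: The Zero-Error Noise Threshold Is One Minus the Chvátal–Sankoff Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest fraction of insertions and deletions that secure sketches and fuzzy extractors can tolerate. The alphabet has any fixed size $F$, security is information-theoretic, and every reading within distance $\tau n$ of the $n$-letter secret must be accepted. Let $\gamma_F$ be the Chvátal–Sankoff constant, the limiting relative length of a longest common subsequence of two random strings. We prove that

- if $\tau>1-\gamma_F$, then every sketch reveals a uniformly random secret with probability $1-2^{-\Omega(n)}$, and no fuzzy extractor obtains even one secure bit from it;
- if $\tau<1-\gamma_F$, then an explicit, deterministic, polynomial-time sketch is $\Omega(n)$ bits shorter than the secret. It gives keys of linear length from all sources whose min-entropy rate is close enough to 1.

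Sketches can therefore be much weaker than error-correcting codes. For binary strings our threshold lies between $0.173$ and $0.208$, while codes of positive rate reach $0.414$. The impossibility result rests on a geometric fact: once a vanishing fraction of strings is discarded, the diameter of the edit metric exceeds its average distance by only $o(n)$.

We also find the threshold for fuzzy extractors tailored to any one stationary ergodic source, and we show that the zero-rate threshold of deletion codes is the supremum of these thresholds.

**Key words.** fuzzy extractors, secure sketches, edit distance, document exchange, longest common subsequence, deletion codes

## 1 Introduction

A secret that is typed, transcribed or sequenced may come back with letters missing and others added. Dodis, Ostrovsky, Reyzin and Smith [DORS08] introduced two tools for using such secrets in cryptography. A *secure sketch* is a public string that lets one recover a secret $w$ from any reading within distance $t$ of it, while leaving $w$ hard to guess. A *fuzzy extractor* similarly uses a public helper string to reproduce a nearly uniform key derived from $w$.

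For the binary Hamming metric, the amount of noise these tools survive is dictated by coding theory. The secrets that share a sketch form a code. Conversely, the translates of a code cover the space evenly, so the code gives a sketch. Thus a linear amount of entropy can be retained up to $t\approx n/4$, where the Plotkin bound takes over.

As observed in [DORS08], the second half of this argument is unavailable for the edit metric, where nothing plays the role of translation. The designer of a code may choose convenient strings, but the designer of a sketch must handle the string that the user brings. We ask whether this difference matters. *How many insertions and deletions can a key derived from a random string survive, and is it as many as a code can correct?*

**Our Main Result.** Two independent uniform strings of length $n$ over $F$ letters have a longest common subsequence of expected length $(\gamma_F-o(1))n$ [CS75]. We show that the noise threshold for both secure sketches and fuzzy extractors is exactly $t/n=1-\gamma_F$. The known estimates $0.7926<\gamma_2<0.8263$ [HMR+24, Lue09] and $\gamma_F\sim2/\sqrt F$ [KLM05] give the comparison in Table 1.

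| | Hamming, binary | Edit, binary | Edit, large $F$ |
|---|---|---|---|
| Codes of positive rate | $1/4$ | $\sqrt2-1$ [BGH17, ZRT26] | at least $1-\frac{2}{F+\sqrt F}$ [BGH17] |
| Sketches and fuzzy extractors | $1/4$ [DORS08] | $1-\gamma_2\in(0.173,0.208)$ | $1-\frac{2+o(1)}{\sqrt F}$ |

*Table 1: The largest noise rate that allows linearly many message or key bits. The last two entries of the second row are new.*

**Lower Bounds.** Two random strings are at distance about $2(1-\gamma_F)n$. This alone does not limit a sketch, which could try to group together strings that are unusually far apart. In the Hamming cube such pairs are unavoidable, since any set containing more than half of the strings contains two antipodal ones.

The edit metric behaves differently. We show that all but a vanishing fraction of the strings form a single set of diameter
$$2(1-\gamma_F)n+O(n^{4/5}\sqrt{\log n}).$$
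Above the threshold, any two strings in this set can produce the same reading, so the sketch must tell all of them apart.

The reason for the small diameter is that shifting a string by $o(n)$ places is nearly free. A random shift makes the blocks of two typical strings meet as though they were independent, however the two strings were chosen.

**Our Constructions.** At noise rate $1-\gamma_F-\delta$, a coloring argument gives an inefficient sketch that is $\Omega(\delta^2n)$ bits shorter than the secret. We then give a deterministic polynomial-time sketch that saves $\Omega_F(\delta^3n)$ bits.

The efficient sketch hashes blocks of logarithmic length with a seed chosen to suit the secret. Every string that is confusable with the secret and has the same hashes then agrees with it exactly, and in place, on a constant fraction of the blocks. This turns edit errors into Hamming errors, which we remove by list decoding. The degree of the polynomial running time grows as $\delta$ shrinks. We do not determine the optimal saving, which lies between order $\delta^2n$ and order $\delta n$.

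**Extending the Results to Other Sources.** Every stationary ergodic source $\mu$ has its own constant $\gamma(\mu)$. We show that fuzzy extractors designed for $\mu$ have threshold exactly $1-\gamma(\mu)$. We also prove that, over every alphabet, the zero-rate threshold of deletion codes equals $\sup_\mu(1-\gamma(\mu))$. The gap in Table 1 is thus exactly what the code designer gains by being free to choose the source.

**Relation to Previous Work.** The edit-distance sketches of [DORS08] are built from embeddings and tolerate $O(n/\log^2n)$ errors over a fixed alphabet. A short deterministic sketch is the same as a one-way document exchange protocol, and its optimal length is governed by a chromatic number [Wit76, Orl93]. The efficient binary protocols of Cheng, Jin, Li and Wu [CJLW18] and of Haeupler [Hae19] send $O(t\log^2(n/t))$ bits, which is nontrivial when $t/n$ is a sufficiently small constant. To our knowledge, the largest feasible constant has not been studied.

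On the negative side, a ball around a random string rules out noise rates above $2(1-\gamma_F)$, and Appendix C of [DORS08] transfers any upper bound on codes to sketches. Guruswami, He and Li [GHL21] showed that the binary code threshold is below $1/2$. A recent preprint [ZRT26] shows that it equals $\sqrt2-1$, the value achieved by Bukh, Guruswami and Håstad [BGH17]. Bounds on unrestricted codes therefore cannot yield our result. Fuller, Reyzin and Smith [FRS16] prove impossibility results of a different kind, for families of sources chosen to defeat the extractor.

Several of our ingredients have precedents. Random codes are known to reach $1-\gamma_F$ (see [KMTU11]), and our inefficient sketch is the analog of that observation. Random shifts are used to align features of two codewords in [GHL21]. Our efficient sketch uses logarithmic blocks with an outer code, as in [SZ99], and an input-dependent seed, as in [CJLW18]. Construction 2 applies the chaff idea of [JS06] to whole strings. The code construction in Section 7 is in the spirit of the concatenation argument of [BGH17].

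## 2 Preliminaries

The alphabet $\mathcal F$ has fixed size $F\ge2$, and $U_n$ is uniform on $\mathcal F^n$. We write $\log$ for the logarithm to base 2. A *substring* consists of consecutive letters.

### 2.1 The Edit Metric

Let $\mathrm{LCS}(x,y)$ be the length of a longest common subsequence of $x$ and $y$. The least number of insertions and deletions that turn $x$ into $y$ is
$$\mathrm{dis}(x,y)=|x|+|y|-2\,\mathrm{LCS}(x,y).$$
We use four elementary properties.

- **(E1)** $\mathrm{dis}(x_1\cdots x_k,y)$ is the minimum of $\sum_i\mathrm{dis}(x_i,v_i)$ over all ways to write $y=v_1\cdots v_k$, with empty pieces allowed.
- **(E2)** Rotating a string by $s$ places moves it by distance at most $2s$.
- **(E3)** Changing one letter changes $\mathrm{LCS}$ by at most 1 and $\mathrm{dis}$ by at most 2.
- **(E4)** If $x,y\in\mathcal F^n$ and $\mathrm{dis}(x,y)\le2t-2$, then some string in $\mathcal F^n$ is within distance $t$ of both.

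For (E4), go from $x$ to $y$ in $k\le t-1$ steps, each consisting of one deletion and one insertion, and stop after $\lfloor k/2\rfloor$ steps.

### 2.2 Secure Sketches and Fuzzy Extractors

We follow [DORS08]. The average min-entropy $\tilde{\mathbf H}_\infty(W\mid P)$ is $-\log$ of the best probability of guessing $W$ from $P$. Statistical distance is denoted by $\mathbf{SD}$.

A *sketch for $t$ errors* is a pair of possibly randomized procedures such that $\mathsf{Rec}(w',\mathsf{SS}(w))=w$ whenever $w\in\mathcal F^n$ and $\mathrm{dis}(w,w')\le t$. It is an *$(\mathcal F^n,m,\tilde m,t)$-secure sketch* if $\tilde{\mathbf H}_\infty(W\mid\mathsf{SS}(W))\ge\tilde m$ for every $W$ of min-entropy at least $m$.

A *fuzzy extractor for $t$ errors* generates $(R,P)\leftarrow\mathsf{Gen}(w)$ with $R\in\{0,1\}^\ell$, and satisfies $\mathsf{Rep}(w',P)=R$ whenever $\mathrm{dis}(w,w')\le t$. Its *insecurity* on a source $W$ is the statistical distance between $(R,P)$ and $(R',P)$, where $R'$ is an independent uniform key. It is an *$(\mathcal F^n,m,\ell,t,\epsilon)$-fuzzy extractor* if its insecurity is at most $\epsilon$ on every source of min-entropy at least $m$.

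Our constructions accept readings $w'$ of any length. Our lower bounds hold even if only readings of length $n$ must be accepted.

**Fact 2.1** ([DORS08, Lemmas 3.1 and 4.3]). *A sketch for $t$ errors with at most $2^\lambda$ possible outputs is an $(\mathcal F^n,m,m-\lambda,t)$-secure sketch for every $m$. Universal hashing turns it into an $(\mathcal F^n,m,\ell,t,\epsilon)$-fuzzy extractor for any $\ell\le m-\lambda-2\log(1/\epsilon)+2$, preserving efficiency.*

### 2.3 Common Subsequences of Random Strings

Let $X$ and $Y$ be independent samples of a stationary process $\mu$ over $\mathcal F$. Write $X^n$ for the first $n$ letters of $X$, and $\mu_n$ for their distribution. By superadditivity we may define
$$\gamma(\mu)=\lim_n\frac{\mathbb E\,\mathrm{LCS}(X^n,Y^n)}n=\sup_n\frac{\mathbb E\,\mathrm{LCS}(X^n,Y^n)}n.$$
For independent uniform letters this constant is $\gamma_F$, and $\gamma_F\ge1/F$. The following standard properties are proved in Appendix A.

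**Lemma 2.2.** *Let $a$ and $c$ be positive integers.*

*(a) $\mathbb E\,\mathrm{LCS}(X^a,Y^c)\le\gamma(\mu)(a+c)/2$.*

*(b) If $\mu$ is ergodic, then as $h\to\infty$, the ratio $\mathrm{LCS}(X^{ah},Y^{ch})/h$ converges almost surely to a constant. This constant is at most $\gamma(\mu)(a+c)/2$, with equality when $a=c$.*

**Fact 2.3** ([Ale94]). *For independent uniform letters, $\mathbb E\,\mathrm{LCS}(X^b,Y^b)\ge\gamma_Fb-O(\sqrt{b\log b})$.*

**Fact 2.4** (Bounded differences [McD89]). *Let $f$ be a function of $k$ independent variables, and suppose that changing one variable changes $f$ by at most $c$. Then $\mathbb E\,e^{z(f-\mathbb Ef)}\le e^{z^2kc^2/8}$ for all real $z$. Consequently, for $r\ge0$,*
$$\Pr[f\ge\mathbb Ef+r]\le e^{-2r^2/(kc^2)},$$
*and the maximum of $M$ such functions of mean zero has expectation at most $c\sqrt{k\ln M/2}$.*

## 3 Source-Independent Results

### 3.1 Bounding the Distance One String at a Time

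We bound $\mathrm{dis}(x,y)$ by a term that depends only on $x$ plus a term that depends only on $y$.

A *test* is a triple $(b,S,g)$, where $b$ and $S$ are positive integers and $g:\mathcal F^b\to\mathbb Q$. Let $n\ge S+b$. Index the letters of $x\in\mathcal F^n$ by $\mathbb Z_n$, and let $x^{(p)}$ be the cyclic window of length $b$ starting at position $p$. Define
$$\Delta_p(x)=\max_{v\in\mathcal F^b}\left[\frac1S\sum_{s=0}^{S-1}\mathrm{dis}\big(x^{(p+s)},v\big)-g(v)\right].$$
One should think of $g(v)$ as the expected distance from $v$ to a random block. Then $\Delta_p(x)$ measures how badly the windows of $x$ near $p$ imitate random blocks. The *score* of $x$ is
$$\phi(x)=\frac1{2b}\sum_{p\in\mathbb Z_n}\Big(\Delta_p(x)+g\big(x^{(p)}\big)\Big)+\frac S2+2b.$$

**Lemma 3.1.** *For every test and all $x,y\in\mathcal F^n$, we have $\mathrm{dis}(x,y)\le\phi(x)+\phi(y)$.*

*Proof.* Fix $0\le s<S$ and $0\le j<b$. Rotate $x$ left by $s$ places, and cut both the result and $y$ just before positions $j,j+b,j+2b,\dots$. Apart from pairs of full blocks, this leaves at most two pairs of shorter pieces, each pair at distance at most $2b$. By (E1) and (E2),
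$$\mathrm{dis}(x,y)\le2s+4b+\sum_{\substack{0\le p<n\\ p\equiv j\ (\mathrm{mod}\ b)}}\mathrm{dis}\big(x^{(p+s)},y^{(p)}\big).$$
A window that wraps around only adds a nonnegative term. Average over $s$ and $j$, and take $v=y^{(p)}$ in the definition of $\Delta_p(x)$:
$$\mathrm{dis}(x,y)\le S+4b+\frac1b\sum_p\Big(\Delta_p(x)+g\big(y^{(p)}\big)\Big).$$
The same holds with $x$ and $y$ exchanged. The lemma is the average of the two inequalities. ∎

### 3.2 Sets of Small Diameter Reveal the Key

The next lemma is a variant of the argument in [DORS08, Appendix C]. It allows a failure probability $\alpha$, provided that the errors may depend on the helper string. The definitions of Section 2.2 correspond to $\alpha=0$.

**Lemma 3.2.** *Let $T\subseteq\mathcal F^n$ have diameter at most $2t-2$, and let $(R,P)$ be generated from a source $W$. Suppose that, with probability at least $1-\alpha$, we have $\mathsf{Rep}(w',P)=R$ simultaneously for all $w'\in\mathcal F^n$ within distance $t$ of $W$. Then $R$ can be guessed from $P$ with probability at least $\Pr[W\in T]-\alpha$.*

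*Proof.* By averaging, fix the coins of $\mathsf{Rep}$. Given $P$, call $x\in T$ *stable* if $\mathsf{Rep}(\cdot,P)$ is constant on the ball of radius $t$ around $x$ in $\mathcal F^n$. By (E4), any two such balls meet, so all stable strings give the same constant. The adversary outputs this constant. It equals $R$ whenever $W\in T$ and the event in the hypothesis occurs. ∎

The lemma applies to sketches with $R=W$ and $P=\mathsf{SS}(W)$. For fuzzy extractors it gives insecurity at least $\Pr[W\in T]-\alpha-2^{-\ell}$, because an independent uniform key is guessed with probability $2^{-\ell}$.

## 4 Lower Bounds for Uniform Inputs

We now choose a test under which a typical score is about half the average distance.

**Theorem 4.1.** *There is a constant $C_F$ such that the following holds for all $n\ge2$ and $r\ge0$. If*
$$t\ge(1-\gamma_F)n+C_F\,n^{4/5}\sqrt{\log n}+r,\tag{1}$$
*then some set $T\subseteq\mathcal F^n$ of diameter at most $2t-2$ satisfies $\Pr[U_n\notin T]\le e^{-r^2/(2n)}$.*

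*Proof.* We may assume that $n$ is large, since for bounded $n$ we can increase $C_F$ and take $T=\mathcal F^n$. Use the test
$$b=\lceil n^{2/5}\rceil,\qquad S=b^2,\qquad g(v)=\mathbb E\,\mathrm{dis}(U_b,v).$$
Let $T=\{x:\phi(x)\le t-1\}$. Lemma 3.1 gives the bound on its diameter. It remains to bound the score of a uniform string $x$.

We begin with its mean. Fix $p$. For $0\le j<b$ and $v\in\mathcal F^b$, put
$$Z_{j,v}=\frac1b\sum_{i=0}^{b-1}\mathrm{dis}\big(x^{(p+j+ib)},v\big)-g(v).$$
Grouping the shifts $s$ by their residues modulo $b$ gives $\Delta_p(x)\le\frac1b\sum_j\max_vZ_{j,v}$.

The windows in $Z_{j,v}$ are disjoint. Thus $Z_{j,v}$ is a mean-zero function of $b^2$ independent letters, each of which affects it by at most $2/b$. Fact 2.4 with $M=F^b$ gives
$$\mathbb E\,\Delta_p(x)\le\frac2b\sqrt{\frac{b^3\ln F}2}=\sqrt{2b\ln F}.$$
By Fact 2.3, $\mathbb E\,g(x^{(p)})\le2(1-\gamma_F)b+O(\sqrt{b\log b})$. Therefore
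$$\mathbb E\,\phi(x)\le(1-\gamma_F)n+O_F\!\left(n\sqrt{\frac{\log b}b}+b^2\right)=(1-\gamma_F)n+O_F\big(n^{4/5}\sqrt{\log n}\big).$$
For a suitable $C_F$, condition (1) implies $t-1\ge\mathbb E\phi+r$.

Next, change one letter of $x$. This alters $b$ windows, and changes the distance from each of them to any $v$ by at most 2. Hence $\sum_pg(x^{(p)})$ changes by at most $2b$. Each window enters $S$ of the terms $\Delta_p$, with weight $1/S$ in each, so $\sum_p\Delta_p(x)$ also changes by at most $2b$. Thus $\phi$ changes by at most 2, and Fact 2.4 gives $\Pr[\phi>t-1]\le e^{-r^2/(2n)}$. ∎

Combining this with Lemma 3.2, we obtain our main impossibility result.

**Theorem 4.2.** *Suppose that (1) holds, and let $\eta=e^{-r^2/(2n)}$. For every sketch for $t$ errors, $U_n$ can be guessed from $\mathsf{SS}(U_n)$ with probability at least $1-\eta$. Every fuzzy extractor for $t$ errors with an $\ell$-bit key has insecurity at least $1-2^{-\ell}-\eta$ on $U_n$.*

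*In particular, if $t\ge(1-\gamma_F+\delta)n$ for a constant $\delta>0$, these conclusions hold with $\eta=e^{-(\delta^2/2-o(1))n}$.*

No restriction is placed on running time or on the length of the public string. The theorem does not cover the models of [DORS08, Section 8] in which failures are allowed and the errors are independent of the sketch or computationally bounded.

The same sets limit what can be achieved below the threshold.

**Corollary 4.3.** *Fix $0<\delta<1-\gamma_F$ and let $t=\lfloor(1-\gamma_F-\delta)n\rfloor$. Every sketch for $t$ errors satisfies*
$$\tilde{\mathbf H}_\infty(U_n\mid\mathsf{SS}(U_n))\le\left(\frac{\delta}{1-\gamma_F}+o(1)\right)n\log F.$$

*Proof.* For some $n'=t/(1-\gamma_F)-o(n)$, Theorem 4.1 gives a set of diameter at most $2t-2$ that contains at least half of $\mathcal F^{n'}$. Attach a fixed prefix of length $n-n'$ to its members. By Lemma 3.2, $U_n$ can be guessed with probability at least $F^{n'-n}/2$. ∎

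*Remark.* The lower bounds of [DORS08] are expressed through a quantity $L(\mathcal M,t,m)$. This is the logarithm of the size of the largest $t$-error-correcting code that can be found inside every set of $2^m$ points. Take the binary edit metric and $t=\lfloor\tau n\rfloor$, with $1-\gamma_2<\tau<\sqrt2-1$. The codes of [BGH17] give $L(\mathcal M,t,n)=\Omega(n)$ for infinitely many $n$. Theorem 4.1 gives $L(\mathcal M,t,n-1)=0$ for all large $n$.

## 5 Constructions Below the Threshold

### 5.1 An Inefficient Sketch

Let $t\le(1-\gamma_F-\delta)n$ with $\delta>0$. Call two strings in $\mathcal F^n$ *confusable* if their distance is at most $2t$. Confusable strings have a common subsequence of length at least $(\gamma_F+\delta)n$. By Lemma 2.2(a) and Fact 2.4, at most $F^{2n}e^{-\delta^2n}$ ordered pairs are confusable, counting pairs of equal strings.

Color $\mathcal F^n$ with the least possible number $\chi$ of colors so that distinct confusable strings get different colors. The color of $w$ is a sketch for $t$ errors. Every ordered pair of colors occurs on some confusable pair, since otherwise two color classes could be merged. Hence $\chi^2\le F^{2n}e^{-\delta^2n}$, which proves the following.

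**Proposition 5.1.** *If $\delta>0$ and $t\le(1-\gamma_F-\delta)n$, there is a deterministic sketch for $t$ errors with at most $F^ne^{-\delta^2n/2}$ outputs.*

### 5.2 An Efficient Sketch

Fix rational constants $\bar\gamma\ge\gamma_F$ and $\delta>0$ with $\bar\gamma+\delta<1$, and let $t\le(1-\bar\gamma-\delta)n$. The algorithms use only $\bar\gamma$, so they do not need the exact value of $\gamma_F$. Throughout, $n$ is sufficiently large.

**The Outer Code.** We use folded Reed–Solomon codes [GR08]. Consider such a code with $N$ symbols, folding parameter $\kappa$ and rate $\rho$, over a field with more than $\kappa N$ elements. Guruswami and Wang [GW13] prove the following for each $d\le\kappa$. The codewords that agree with a given word in at least a
$$\frac1{d+1}+\frac d{d+1}\cdot\frac{\kappa\rho}{\kappa-d+1}$$
fraction of the symbols lie in an affine space of dimension less than $d$, which can be computed in deterministic polynomial time.

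Set $\beta=\delta/6$, $d=\lceil2/\beta\rceil$ and $\kappa=2d$. Let
$$q=\kappa\lceil\log(\kappa n+1)\rceil,\qquad b=\left\lceil\frac{60q}{\bar\gamma\delta^2}\right\rceil,\qquad N=\lfloor n/b\rfloor,\qquad\theta=2^{-5q}.$$
Then $2^q>n$, and $F^b$ is polynomial in $n$. Take the field $GF(2^{q/\kappa})$ and a rate between $\beta/5$ and $\beta/4$. We obtain a $GF(2)$-linear code $C\subseteq(\{0,1\}^q)^N$ with three properties.

- **(C1)** Its syndromes have at most $(1-\beta/5)qN$ bits.
- **(C2)** Every nonzero codeword has fewer than $\beta N$ zero symbols.
- **(C3)** The codewords that agree with a given word in at least $\beta N$ symbols can be listed in deterministic time polynomial in $n$.

Property (C2) follows by counting roots. For (C3), the required agreement is at most $1/(d+1)+2\rho<\beta$, and we enumerate the affine space. By translation, (C3) also holds for every coset of $C$.

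**Crowded Substrings.** Define the *excess* of two strings, and the set of blocks that match $v$ unusually well, by
$$\mathrm{ex}(u,v)=\mathrm{LCS}(u,v)-\bar\gamma\,\frac{|u|+|v|}2,\qquad\Gamma(v)=\{u\in\mathcal F^b:\mathrm{ex}(u,v)\ge\delta b/2\}.$$
The set $\Gamma(v)$ is empty unless $1\le|v|\le2b/\bar\gamma$. Call $v$ *crowded* if $|\Gamma(v)|>\theta F^b$. All nonempty sets $\Gamma(v)$, and all crowded strings, can be listed in polynomial time.

**Lemma 5.2.** *At most a $\theta$ fraction of the strings of any given length are crowded.*

*Proof.* Let $u\in\mathcal F^b$ and $v\in\mathcal F^j$ be independent and uniform, where $1\le j\le2b/\bar\gamma$. By Lemma 2.2(a), $\mathbb E\,\mathrm{ex}(u,v)\le0$. There are at most $3b/\bar\gamma$ letters in all, so Fact 2.4 gives
$$\Pr[u\in\Gamma(v)]\le e^{-\bar\gamma\delta^2b/6}\le e^{-10q}\le\theta^2.$$
Now apply Markov's inequality to $|\Gamma(v)|/F^b$. ∎

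A secret with many disjoint crowded substrings can therefore be compressed outright. For the other secrets we use hashing.

**Choosing a Seed.** Write $w=w_1\cdots w_Nw_{N+1}$, where the first $N$ blocks have length $b$ and the *tail* $w_{N+1}$ is shorter. Let $\Lambda(w)$ be the union of $\Gamma(v)$ over all substrings $v$ of $w$ that are not crowded. Then $|\Lambda(w)|\le n^2\theta F^b$.

Let $a=\lceil b\log F\rceil$, and identify $\mathcal F^b$ with a subset of $GF(2^a)$. For a nonzero seed $\xi\in GF(2^a)$, let $\mathrm{hi}_\xi(u)$ be the first $a-q$ bits of $\xi u$, and let $\mathrm{lo}_\xi(u)$ be its last $q$ bits. Together they determine $u$. For $x\in\mathcal F^n$, write $\mathrm{lo}_\xi(x)$ for the vector $(\mathrm{lo}_\xi(x_i))_{i\le N}$.

Call $\xi$ *good for $w$* if $\mathrm{hi}_\xi(u)\ne\mathrm{hi}_\xi(w_i)$ for all $i\le N$ and all $u\in\Lambda(w)\setminus\{w_i\}$. Under a random seed, two distinct blocks collide with probability $(2^q-1)/(2^a-1)\le2^q/F^b$. A random seed therefore fails to be good with probability at most $Nn^2\theta2^q\le n^32^{-4q}<1$. So a good seed exists, and exhaustive search finds one in polynomial time.

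**Construction 1** (Secure Sketch for Edit Distance).

To compute $\mathsf{SS}(w)$:

1. Search greedily for $k=\lceil\beta N\rceil$ nonoverlapping crowded substrings of $w$, always taking the one that ends first. If they exist, output a flag 0, their positions and lengths, the rank of each among the crowded strings of its length, and the remaining letters of $w$.
2. Otherwise, find a good seed $\xi$. Output a flag 1, the seed, the values $\mathrm{hi}_\xi(w_1),\dots,\mathrm{hi}_\xi(w_N)$, the tail, and the syndrome $\sigma$ of $\mathrm{lo}_\xi(w)$ with respect to $C$.

To compute $\mathsf{Rec}(w',s)$:

1. If the flag is 0, read $w$ from the sketch and stop.
2. Let $\mathcal X\subseteq\mathcal F^n$ be the set of strings with the published values of $\mathrm{hi}_\xi$ and the published tail. Find a string $x\in\mathcal X$ closest to $w'$.
3. List the vectors with syndrome $\sigma$ that agree with $\mathrm{lo}_\xi(x)$ in at least $\beta N$ symbols. Each equals $\mathrm{lo}_\xi(z)$ for at most one $z\in\mathcal X$.
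4. Among these strings $z$, output one with $\mathrm{dis}(z,w')\le t$.

The set $\mathcal X$ is a product of $N+1$ sets of blocks, each of polynomial size. By (E1), Step 2 of $\mathsf{Rec}$ is therefore a dynamic program, whose states record a number of blocks and a prefix of $w'$. Both procedures thus run in polynomial time. Correctness rests on the following lemma.

**Lemma 5.3.** *Suppose that the flag is 1. If $x\in\mathcal X$ and $\mathrm{dis}(x,w)\le2t$, then $x_i=w_i$ for at least $\beta N$ indices $i\le N$.*

*Proof.* By (E1), we can write $w=v_1\cdots v_{N+1}$ so that $\sum_i\mathrm{LCS}(x_i,v_i)=\mathrm{LCS}(x,w)\ge n-t$. Then
$$\sum_{i=1}^{N+1}\mathrm{ex}(x_i,v_i)\ge n-t-\bar\gamma n\ge\delta Nb.$$
Let $J=\{i\le N:x_i\in\Gamma(v_i)\}$. Every term of the sum is at most $b$, and the terms with $i\le N$ and $i\notin J$ are less than $\delta b/2$. Hence $\delta Nb\le(|J|+1)b+\delta Nb/2$. This gives $|J|\ge3\beta N-1\ge2\beta N$.

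The substrings $v_i$ do not overlap, and the flag is 1, so fewer than $\beta N$ of them are crowded. Thus $x_i\in\Lambda(w)$ for at least $\beta N$ indices $i$. For each of these, $\mathrm{hi}_\xi(x_i)=\mathrm{hi}_\xi(w_i)$, and the goodness of $\xi$ forces $x_i=w_i$. ∎

Now suppose that $\mathrm{dis}(w,w')\le t$ and the flag is 1. Since $w\in\mathcal X$, the string $x$ found in Step 2 is within distance $t$ of $w'$, and so within distance $2t$ of $w$. By Lemma 5.3, $w$ appears on the list in Step 3.

Let $z$ be any listed string within distance $t$ of $w'$. By the lemma again, $\mathrm{lo}_\xi(z)-\mathrm{lo}_\xi(w)$ has at least $\beta N$ zero symbols. It is a codeword of $C$, so it is zero by (C2). Hence $z=w$, and recovery is always correct.

It remains to bound the length of the sketch. With flag 0, each chosen substring $v$ needs $2q$ bits for its position and length. By Lemma 5.2, its rank needs at most $|v|\log F-5q+1$ bits. Writing the remaining letters as one number in base $F$, we use at most
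$$n\log F+2-k(3q-1)\le n\log F+2-2\beta qN$$
bits in all. With flag 1, by (C1), we use at most
$$1+2a+N(a-q)+(1-\beta/5)qN\le n\log F+N+2a+1-\beta qN/5$$
bits. Here $N+2a=o(n)$, while $\beta qN/5=(\bar\gamma\delta^3/1800-o(1))n$. We pad all sketches to a common length and apply Fact 2.1, obtaining the following theorem.

**Theorem 5.4.** *Fix rationals $\bar\gamma\ge\gamma_F$ and $\delta>0$ with $\bar\gamma+\delta<1$. Let $n$ be sufficiently large, let $t\le(1-\bar\gamma-\delta)n$, and put*
$$\lambda=n\log F-\bar\gamma\delta^3n/2000.$$
*Construction 1 is a deterministic polynomial-time sketch for $t$ errors, of length at most $\lambda$. It is an $(\mathcal F^n,m,m-\lambda,t)$-secure sketch for every $m$. It yields an efficient $(\mathcal F^n,m,\ell,t,\epsilon)$-fuzzy extractor for every $\ell\le m-\lambda-2\log(1/\epsilon)+2$.*

Every constant noise rate below $1-\gamma_F$ is covered by some choice of $\bar\gamma$ and $\delta$. Together with Theorem 4.2, this establishes the threshold.

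## 6 Stationary Ergodic Sources

Pass-phrases and biological sequences are not uniform. We now suppose that the secret consists of the first $n$ letters of a stationary ergodic process $\mu$ known to the designer. The lower bound again comes from a suitable test.

**Lemma 6.1.** *If $\mu$ is stationary and ergodic and $\tau>1-\gamma(\mu)$, then there is a test for which $\phi(X^n)/n$ converges almost surely to a constant smaller than $\tau$.*

*Proof.* Choose $b$ with $\mathbb E\,\mathrm{dis}(X^b,Y^b)<2\tau b$. For the moment allow real values of $g$, and take $g(v)=\mathbb E\,\mathrm{dis}(X^b,v)$.

The quantity $\Delta_0$ depends only on the first $S+b-1$ letters of $X$. Apply Birkhoff's ergodic theorem to each of the finitely many strings $v$. It shows that $\Delta_0\to0$ almost surely as $S\to\infty$. Since $|\Delta_0|\le2b$, we can fix $S$ such that
$$\frac1{2b}\,\mathbb E\big[\Delta_0+g(X^b)\big]<\tau.\tag{2}$$
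This strict inequality survives replacing $g$ by a close enough rational-valued function.

Apart from $O(1)$ terms, $\phi(X^n)$ is a sum of shifts of one bounded function of $X$. By Birkhoff's theorem, $\phi(X^n)/n$ converges almost surely to the left side of (2). ∎

For the converse, we hide the secret among other samples from the same source.

**Construction 2** (Fuzzy Extractor for a Known Source).

To compute $\mathsf{Gen}(w)$:

1. Choose a uniform key $R\in\{0,1\}^\ell$. Form a list indexed by $\{0,1\}^\ell$, with $w$ in position $R$ and independent samples from $\mu_n$ elsewhere.
2. Let $P$ be this list. If some other entry is within distance $2t$ of $w$, append $R$ to $P$.

To compute $\mathsf{Rep}(w',P)$, output the appended key if there is one. Otherwise, output the position of the unique entry within distance $t$ of $w'$.

Correctness holds for every $w$ by the triangle inequality. For security, let $\eta_n=\Pr[\mathrm{dis}(X^n,Y^n)\le2t]$. When $w$ is drawn from $\mu_n$, the list is independent of $R$, and $P$ differs from the bare list with probability at most $2^\ell\eta_n$. Replacing $P$ by the bare list in both the real and the ideal experiment shows that the insecurity is at most $2^{\ell+1}\eta_n$. The running time is exponential in $\ell$.

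**Theorem 6.2.** *Let $\mu$ be stationary and ergodic, fix $\tau>0$, and let $t=\lfloor\tau n\rfloor$.*

*(a) If $\tau>1-\gamma(\mu)$, then every fuzzy extractor for $t$ errors with an $\ell$-bit key has insecurity at least $1-2^{-\ell}-o(1)$ on $\mu_n$.*

*(b) If $\tau<1-\gamma(\mu)$, then there are fuzzy extractors for $t$ errors, not necessarily efficient, whose key length tends to infinity and whose insecurity on $\mu_n$ tends to 0. If the letters are independent, one can take key length $\Omega(n)$ and insecurity $2^{-\Omega(n)}$.*

*Proof.* For (a), take the test from Lemma 6.1. The set $\{x:\phi(x)\le t-1\}$ has probability $1-o(1)$, and Lemmas 3.1 and 3.2 apply.

For (b), Lemma 2.2(b) gives $\eta_n\to0$. Use Construction 2 with $\ell=\lfloor\frac12\log(1/\eta_n)\rfloor$. For independent letters, Fact 2.4 gives $\eta_n\le e^{-(1-\gamma(\mu)-\tau)^2n}$. ∎

## 7 Fuzzy Extractors and Deletion Codes

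The *zero-rate threshold* $\tau_{\rm code}(F)$ is the supremum of the numbers $\tau$ with the following property: for some $\rho>0$ and infinitely many $n$, there are at least $2^{\rho n}$ strings in $\mathcal F^n$ with pairwise distances greater than $2\tau n$. We show that this is the best threshold that any source achieves in Theorem 6.2.

**Theorem 7.1.** *For every $F\ge2$,*
$$\tau_{\rm code}(F)=\sup_\mu\,\big(1-\gamma(\mu)\big),$$
*where $\mu$ ranges over the stationary ergodic processes on $\mathcal F$.*

*Proof.* **Codes do no better than sources.** Let $\tau>\tau'>\sup_\mu(1-\gamma(\mu))$. Suppose that for infinitely many $n$ there is a code $C_n\subseteq\mathcal F^n$ of size at least $2^{\rho n}$ with distances greater than $2\tau n$.

Choose a uniform codeword, repeat it periodically, and start reading at a uniform position. This defines a stationary process. By compactness, along a subsequence of lengths $n$, the finite-dimensional distributions of these processes converge to those of a stationary process $\nu$.

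There are countably many tests. Enumerate their scores as $\phi_1,\phi_2,\dots$, and put
$$T_{j,B}=\{x\in\mathcal F^B:\phi_j(x)\le\tau'B\},\qquad G_B=\bigcup_{j\le B}T_{j,B}.$$
If $B$ is too small for the $j$th test, let $T_{j,B}$ be empty. By Lemma 3.1, each $T_{j,B}$ has diameter at most $2\tau'B$. By Lemma 6.1, $\mu_B(G_B)\to1$ for every ergodic $\mu$. The ergodic decomposition of $\nu$ and dominated convergence give $\nu_B(G_B)\to1$.

Let $\eta=(\tau-\tau')/3$. Fix $B$ such that $\nu_B(G_B)>1-\eta$ and $\log(B+1)\le\rho B/2$, and take a large $n$ in the subsequence. By Markov's inequality, at least half of the codewords have at most $2\eta n$ cyclic windows of length $B$ outside $G_B$. By averaging over the $B$ offsets, each such codeword can be cut into blocks of length $B$ and two shorter end pieces, with at most $2\eta n/B$ blocks outside $G_B$.

Label the codeword by its offset and by one number for each block. This number is an index $j\le B$ such that the block lies in $T_{j,B}$, or 0 if there is none. There are at most $B(B+1)^{n/B}\le B2^{\rho n/2}$ labels, so two distinct codewords share a label. By (E1), their distance is at most
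$$2\tau'n+2B\cdot\frac{2\eta n}B+4B<2\tau n,$$
a contradiction.

**Every source gives codes.** Let $\mu$ be ergodic with $\gamma=\gamma(\mu)<1$. Fix an integer $k$ with $\gamma+8/k<1$, and let $b=kh$. Call a pair of blocks in $\mathcal F^b$ *bad* if they have respective substrings $u$ and $v$ with
$$\mathrm{LCS}(u,v)>\gamma\,\frac{|u|+|v|}2+3h.$$
Extend $u$ and $v$ outward until their boundaries are multiples of $h$. Each gains fewer than $2h$ letters, so the extended pair satisfies the same inequality with $h$ in place of $3h$. There are at most $k^4$ choices of extended intervals. By stationarity and Lemma 2.2(b), the probability that two independent samples from $\mu_b$ form a bad pair therefore tends to 0 as $h\to\infty$. Fix $h$ so that it is at most $16^{-k}$.

Let $x=x_1\cdots x_N$ and $y=y_1\cdots y_N$ consist of independent blocks from $\mu_b$. Let $E$ be the event that there are $\lceil N/k\rceil$ bad pairs $(x_i,y_j)$ whose indices increase strictly in both coordinates. Such a sequence of indices is determined by two subsets of $\{1,\dots,N\}$, and its pairs of blocks are independent. Hence
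$$\Pr[E]\le4^N\big(16^{-k}\big)^{N/k}=4^{-N}.$$

Suppose that $E$ does not occur, and fix an optimal alignment of $x$ and $y$. Call $(i,j)$ *active* if some letter of $x_i$ is matched to a letter of $y_j$. The active pairs form a chain in the product order, so there are fewer than $2N$ of them.

Choose a maximal collection of bad active pairs in which no two share a block. It has fewer than $N/k$ members, and every bad active pair shares a block with one of them. So the bad pairs account for at most $2bN/k=2hN$ matches.

Every other active pair accounts for at most $\gamma(|u|+|v|)/2+3h$ matches, where $u$ and $v$ are the shortest substrings spanning its matches. These substrings do not overlap for different active pairs. Altogether,
$$\mathrm{LCS}(x,y)\le\gamma Nb+6hN+2hN=(\gamma+8/k)Nb.$$

Now sample $2^N$ such strings independently. By the union bound, with probability at least $1/2$ every two of them satisfy this inequality. They then form a code of length $Nb$ with $2^N$ codewords, where $b$ does not depend on $N$. Thus $\tau_{\rm code}(F)\ge1-\gamma-8/k$. Letting $k\to\infty$ completes the proof. ∎

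For binary strings, [ZRT26] gives $\tau_{\rm code}(2)=\sqrt2-1$. With Theorems 6.2 and 7.1, this shows that no stationary ergodic binary source supports a fuzzy extractor at a higher noise rate, and that suitable sources come arbitrarily close to it. The uniform source, although it has the most entropy, tolerates less than $0.208$.

## A Proof of Lemma 2.2

For part (a), cut $X^{a+c}$ after $a$ letters and $Y^{a+c}$ after $c$ letters. Match the two first pieces with each other, and the two second pieces with each other. By stationarity and symmetry, both matchings have the same expected length. Hence
$$2\,\mathbb E\,\mathrm{LCS}(X^a,Y^c)\le\mathbb E\,\mathrm{LCS}(X^{a+c},Y^{a+c})\le\gamma(\mu)(a+c).$$

For part (b), consider the measure-preserving map that shifts $X$ by $a$ places and $Y$ by $c$ places. The sequence $\mathrm{LCS}(X^{ah},Y^{ch})$ is superadditive under this map. By Kingman's theorem [Kin68], $\mathrm{LCS}(X^{ah},Y^{ch})/h$ converges almost surely.

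Let $f(X,Y)$ be the limit superior of this ratio. Shifting just one of the two sequences by one place changes each $\mathrm{LCS}$ by at most 1, and so leaves $f$ unchanged. By ergodicity, for each $y$ the function $f(\cdot,y)$ equals its mean almost surely. That mean is a shift-invariant function of $y$, so it is almost surely constant as well.

By bounded convergence, this constant is $\lim_h\mathbb E\,\mathrm{LCS}(X^{ah},Y^{ch})/h$. Part (a) gives the upper bound, and the definition of $\gamma(\mu)$ gives equality when $a=c$. ∎
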